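# Computing the exact orders of the central path of degenerate SDP problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Along the central path $(X(\nu),S(\nu))$ of a primal-dual strictly feasible semidefinite programming (SDP) problem, every eigenvalue is asymptotic to a constant times a rational power of $\nu$. This paper determines how difficult it is to find these exponents from the data, without assuming strict complementarity or nondegeneracy. We first show that a proposed list of exponents is correct if and only if an explicit system of linear matrix inequalities, of polynomial size, has a solution with prescribed ranks. We then consider arbitrary real data of order $n$. We compute the exponents, the least power that makes the path analytic at zero, and the exact limit point, using polynomially many arithmetic operations and $\mathcal O(n^4)$ calls to an exact solver for strictly feasible SDPs. For rational data, we prove that finding the exact orders of the eigenvalues and of all blocks of the optimal partition is polynomial-time Turing equivalent to semidefinite feasibility. The hardness persists when the optimal solution is unique and is given in advance.

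**Key words:** Central path, semidefinite programming, degeneracy, order of convergence, exact duality, computational complexity.

**AMS subject classification:** 90C22, 90C51, 90C60, 14P10.

## 1 Introduction

The subject of this paper is the list of exponents $\alpha_1\le\dots\le\alpha_n$ for which the $i$-th largest eigenvalue of the primal central path $X(\nu)$ of an SDP problem has exact order $\nu^{\alpha_i}$ as $\nu\downarrow0$. We call them the *orders* of the problem, and we ask how they can be obtained from its data.

Under strict complementarity every order is $0$ or $1$ (Luo et al. [12]), and the path is analytic at $\nu=0$ (Halická [10]). Da Cruz Neto, Ferreira and Monteiro [8] treated the degenerate problems whose orders lie in $\{0,1/2,1\}$. They described this class by two homogeneous semidefinite systems, identified the limit point, and found an analytic reparametrization. In Section 2 of [8] they left open the prediction, from the data of a general SDP, of the exact orders of the blocks of the path.

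Later work on general problems has mostly given bounds. Error bounds and singularity degree are related to the size of the vanishing eigenvalues in [14, 19, 20]; see also Pataki [15] on the failure of strict complementarity. Basu and Mohammad-Nezhad [2, 3] bound the rate of convergence. For integer data with $m$ constraints, they also compute an integer $q$ for which $X(t^q)$ is analytic at zero. Their method takes $2^{\mathcal O(m+n^2)}$ operations and need not return the least $q$. Analytic reparametrizations of weighted paths are studied in [13].

We prove three results, each assuming only independent constraints and primal-dual strict feasibility.

- **Characterization (Theorem 1).** The orders are characterized by a system of linear matrix inequalities in the original data, together with lower bounds on ranks. A proposed list enters the system only through comparisons between its entries and their midpoints.
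- **Real data (Theorem 2).** Suppose that we can obtain *some* exact optimal solution of any strictly feasible SDP. Then $\mathcal O(n^4)$ such solutions and polynomially many arithmetic operations give the orders, the least $q$, and the limit of the central path. No condition number or input length enters these bounds.
- **Rational data (Theorems 3 and 4).** In the Turing model, computing the orders of the eigenvalues, of the diagonal and off-diagonal blocks, and of the distance to the limit is polynomial-time equivalent to deciding semidefinite feasibility.

Thus the problem of [8] has a polynomial-time solution if and only if semidefinite feasibility does. The algorithms are exact reductions that work with extremely small numbers, and we do not propose them as numerical methods.

Several tools come from earlier work. Section 3 extends the scaling and constant-rank arguments of [8] to arbitrary exponents. The inequalities $YY^T\preceq U$ of Section 4 are the device behind Ramana's dual [17]. His matrices form a chain, whereas ours may refer to one another in cycles, which lets them certify exponents such as $1/3$. Replacing infinitesimals by rapidly decreasing numbers is a standard technique [5, 11]. Encoding such numbers in an SDP follows Tarasov and Vyalyi [21] and Bodirsky, Loho and Skomra [6]. For real data, however, no number fixed in advance is small enough. The main point of Section 5 is that a failed attempt at certification supplies the next scale to try, and that a transcendence degree bounds the number of failures.

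Subsection 1.1 fixes notation, and Section 2 contains the assumptions and some basic facts. Section 3 studies the scaled central path. Section 4 characterizes the orders. Sections 5 and 6 treat real and rational data, respectively.

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $X\bullet S$ for the trace inner product, and $\|\cdot\|$ for the Frobenius norm. Eigenvalues are numbered $\lambda_1\ge\dots\ge\lambda_n$.

An *LMI system* is a finite system of linear matrix inequalities and linear equations. By Schur complements, $YY^T\preceq U$ is an LMI in $(Y,U)$. Also, for $U\succeq0$,
$$
\operatorname{Im}Y\subset \operatorname{Im}U\iff \begin{pmatrix}U&Y\\Y^T&Z\end{pmatrix}\succeq0\ \text{ for some }Z. \tag{1}
$$

A semialgebraic function $\varphi$ of small $\nu>0$ has a convergent Puiseux expansion. Its leading exponent is denoted by $\operatorname{ord}\varphi$, with $\operatorname{ord}0=\infty$. If $\varphi$ is bounded, then it converges and $\nu\dot\varphi(\nu)\to0$. The order of a matrix function is that of its norm.

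## 2 Preliminaries

This section introduces the problem and the facts used later. Consider
$$
(P)\ \ \min\{C\bullet X:\mathbb AX=b,\ X\succeq0\},\qquad (D)\ \ \max\{b^Ty:\mathbb A^*y+S=C,\ S\succeq0\},
$$
where $\mathbb A:\mathcal S^n\to\mathbb R^m$ is linear. The following conditions are assumed throughout.

**A1)** $\mathbb A$ is onto.

**A2)** $(P)$ and $(D)$ have feasible solutions with $X\succ0$ and $S\succ0$.

Let $p^*$ be the common optimal value. For $\nu>0$ there is a unique feasible pair with $X(\nu)S(\nu)=\nu I$. It is analytic and semialgebraic in $\nu$, bounded on $(0,1]$, and converges to an optimal pair $(X(0),S(0))$. Since $\operatorname{Null}\mathbb A\perp\operatorname{Im}\mathbb A^*$, every optimal pair $(X^*,S^*)$ satisfies
$$
X^*\bullet S(\nu)+X(\nu)\bullet S^*=n\nu. \tag{2}
$$

The orders are $\alpha_i=\operatorname{ord}\lambda_i(X(\nu))$. The eigenvalues of $S(\nu)$ have orders $1-\alpha_i$, so $\alpha_i\in[0,1]$. We denote the least common denominator of the $\alpha_i$ by $\rho$.

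Call a problem *regular* if it minimizes a linear function of free variables subject to a strictly feasible LMI and has a nonempty bounded optimal set. By standard duality, a regular problem can be written in either form $(P)$ or $(D)$ so that **A1** and **A2** hold.

**Lemma 1.** For every $\nu>0$ the following statements hold.

a) $C\bullet X(\nu)-p^*\le n\nu$, and every feasible $X$ with $C\bullet X-p^*\le\nu$ satisfies $X\preceq(n+1)X(\nu)$.

b) $\nu\dot X(\nu)\preceq\sqrt n\,X(\nu)$.

c) The problem of minimizing $C\bullet X-b^Ty$ subject to
$$
\mathbb AX=b,\qquad \mathbb A^*y+S=C,\qquad \begin{pmatrix}X&\sqrt\nu I\\ \sqrt\nu I&S\end{pmatrix}\succeq0 \tag{3}
$$
is regular after the equations are eliminated. Its value is $n\nu$, and its only solution is the central point.

*Proof.* The duality gap at the central point is $n\nu$. This gives the first part of a), and also $X\bullet S(\nu)\le(n+1)\nu$. The second part follows because $S(\nu)=\nu X(\nu)^{-1}$.

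For b), let $H=\nu X^{-1/2}\dot XX^{-1/2}$. Differentiating $S=\nu X^{-1}$ gives $X^{1/2}\dot SX^{1/2}=I-H$. From $\dot X\bullet\dot S=0$ we get $\|H\|^2=\operatorname{tr}H\le\sqrt n\|H\|$.

For c), the LMI means that $S\succ0$ and $X\succeq\nu S^{-1}$. Hence the objective $X\bullet S$ is at least $n\nu$, with equality only if $X=\nu S^{-1}$. The central point for $2\nu$ is strictly feasible. □

We use the Tarski transfer principle for real closed fields, and the following consequence of [4, Theorem 14.16].

**Proposition 1.** Consider a prenex formula with at most two quantifier blocks and $k$ variables in all. Suppose that its polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of bit size at most $\tau$. Then it is equivalent, over every real closed field, to a quantifier-free formula whose polynomials have degree at most $d^{k^{\mathcal O(1)}}$ and integer coefficients of bit size at most $\tau d^{k^{\mathcal O(1)}}$. These bounds do not depend on the number of polynomials.

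## 3 Convergence of the scaled central path

In this section we show that one fixed basis displays all the orders, and we describe the limit of the correspondingly scaled path. Define the subspaces
$$
E_w=\{v:v^TX(\nu)v=\mathcal O(\nu^w)\},\qquad E'_w=\{v:v^TS(\nu)v=\mathcal O(\nu^w)\}.
$$
The spaces $E_w$ decrease with $w$. An orthonormal basis $v_1,\dots,v_n$ is *adapted* if each $E_w$ is spanned by a final segment of it. Throughout this section matrices are written in such a basis, and $\Lambda=\operatorname{Diag}(\alpha)$.

**Lemma 2.** The matrix $\tilde X(\nu)=\nu^{-\Lambda/2}X(\nu)\nu^{-\Lambda/2}$ converges to a positive definite matrix $\tilde X_0$. Moreover,
$$
E_w=\operatorname{span}\{v_i:\alpha_i\ge w\},\qquad E'_w=\operatorname{span}\{v_i:1-\alpha_i\ge w\}.
$$

*Proof.* Put $a_i=\operatorname{ord}X_{ii}(\nu)$, and for the moment define $\Lambda$ and $\tilde X$ using $a$ in place of $\alpha$. The matrix $\tilde X(\nu)$ is positive definite, semialgebraic, and has bounded diagonal. So it has a limit $\tilde X_0\succeq0$. Scaling Lemma 1(b) by $\nu^{-\Lambda/2}$ on both sides and letting $\nu\downarrow0$ gives
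$$
G:=\sqrt n\,\tilde X_0-\tfrac12(\Lambda\tilde X_0+\tilde X_0\Lambda)\succeq0 .
$$
If $\tilde X_0v=0$, then $v^TGv=0$. Hence $Gv=0$, which says that $\tilde X_0\Lambda v=0$. The null space of $\tilde X_0$ is therefore invariant under $\Lambda$.

If this null space were nonzero, it would contain an eigenvector $v$ of $\Lambda$, with eigenvalue $w$ say. Then $v^TX(\nu)v=o(\nu^w)$, so $v\in E_{w'}$ for some $w'>w$. This is impossible, because $E_{w'}$ is spanned by the $v_i$ with $a_i\ge w'$. Thus $\tilde X_0\succ0$.

It follows that $X(\nu)$ lies between two positive multiples of $\nu^\Lambda$, and $S(\nu)$ between two positive multiples of $\nu^{I-\Lambda}$. This gives $a=\alpha$ and the formulas for the subspaces. □

Let $B$, $T$ and $N$ be the spans of the $v_i$ with $\alpha_i=0$, $0<\alpha_i<1$ and $\alpha_i=1$, respectively. By Lemma 2, $X(0)$ is the $B$-block of $\tilde X_0$ and $S(0)$ is the $N$-block of $\tilde S_0:=\tilde X_0^{-1}$, both padded with zeros. By (2) and Lemma 2, every optimal pair has $\operatorname{Im}X^*\subset B$ and $\operatorname{Im}S^*\subset N$. So $(B,T,N)$ is the optimal partition.

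Give the entry $(i,j)$ the *weight* $(\alpha_i+\alpha_j)/2$. Every matrix is a sum of components of a single weight. In particular, $X^*$ has weight $0$ and $S^*$ has weight $1$.

Order the entries by increasing weight, and take a basis $Z_1,\dots,Z_m$ of $\operatorname{Im}\mathbb A^*$ in echelon form. Let $\hat Z_k$ be the nonzero component of $Z_k$ of least weight, and call that weight $w_k$. The $\hat Z_k$ are linearly independent. Their span $\mathcal M$ is closed under taking components, and so is $\mathcal M^\perp$.

**Lemma 3.** Let $(X^*,S^*)$ be any optimal pair.

a) $\tilde X_0$ is the unique positive definite solution of
$$
X-X^*\in\mathcal M^\perp,\qquad X^{-1}-S^*\in\mathcal M. \tag{4}
$$

b) For a positive integer $q$, the path $(X(t^q),S(t^q))$ is analytic at $t=0$ if and only if $\rho$ divides $q$.

c) $\rho\le3^n$.

*Proof.* Write $\nu=\tau^{2\rho}$ and $Z_k(\tau)=\nu^{-w_k}\nu^{\Lambda/2}Z_k\nu^{\Lambda/2}$. This is a polynomial in $\tau$ with $Z_k(0)=\hat Z_k$. The central path equations say that $\tilde X$ solves
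$$
Z_k(\tau)\bullet(X-X^*)=0\quad(k=1,\dots,m),\qquad X^{-1}-S^*=\sum_k\eta_kZ_k(\tau) \tag{5}
$$
for some $\eta$. Two positive definite solutions satisfy $(X-X')\bullet(X^{-1}-X'^{-1})=0$ and hence coincide. Since the $\hat Z_k$ are independent, we may let $\tau\to0$ in (5). This proves a).

The Jacobian of (5) with respect to $(X,\eta)$ is nonsingular at $\tau=0$. Indeed, $H\in\mathcal M^\perp$ and $\tilde S_0H\tilde S_0\in\mathcal M$ imply $H=0$. So $\tilde X$ extends analytically in $\tau$ through zero.

Let $J=\operatorname{Diag}((-1)^{\rho\alpha_i})$. Then $Z_k(-\tau)=\pm JZ_k(\tau)J$, and conjugation by $J$ fixes $X^*$ and $S^*$. By uniqueness, replacing $\tau$ by $-\tau$ conjugates $\tilde X$ by $J$. Therefore
$$
X=\tau^{\rho\Lambda}\tilde X\tau^{\rho\Lambda},\qquad S=\tau^{\rho(I-\Lambda)}\tilde X^{-1}\tau^{\rho(I-\Lambda)}
$$
are even analytic functions of $\tau$, and so are analytic in $\nu^{1/\rho}$. Conversely, analyticity of $X_{ii}(t^q)$ forces $q\alpha_i\in\mathbb Z$. This proves b).

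For c), let $w\in(0,1)$ be an order. By (4), the components of weight $w$ of $\tilde X_0$ and $\tilde S_0$ are orthogonal. Their diagonal blocks on $\{i:\alpha_i=w\}$ have positive inner product. Hence there is another block of weight $w$, that is, $2w=j+l$ for two orders $j<w<l$.

Choose one such equation for each $w$, and regard the distinct orders in $(0,1)$ as unknowns. The resulting integer system is nonsingular. Otherwise, take a nonzero solution of the homogeneous system, extended by zero at $0$ and $1$, and let $w$ be the largest index at which its absolute value is maximal. The maximum would also be attained at $l>w$, a contradiction. Each row has norm at most $\sqrt6$, so Cramer's rule and Hadamard's inequality give $\rho\le6^{n/2}\le 3^n$. □

The midpoint relations in this proof define a mediated set in the sense of Reznick [18]. Determinant estimates for such sets appear in [22]. The crude bound in c) is all that we need.

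## 4 Characterization of the orders

We now construct an LMI system that certifies the orders and does not involve the parameter $\nu$. Let
$$
\mathcal Z_P=\{\mathbb A^*y:b^Ty=0\},\qquad \mathcal Z_D=\{Z:\mathbb AZ=0,\ C\bullet Z=0\}.
$$
The first space is orthogonal to every feasible $X$, and the second to every feasible $S$.

Let $W$ be a finite set with $\{0,1\}\subset W\subset[0,1]$. For $w\in W$ put
$$
\Gamma_w=\{(j,l)\in W\times W:\ j+l\ge2w,\ (j,l)\ne(w,w)\}.
$$
Every pair in $\Gamma_w$ has $\max\{j,l\}>w$.

**Definition 1.** Given a subspace $\mathcal Z\subset\mathcal S^n$, a *$(W,\mathcal Z)$-family* consists of matrices $U_w\succeq0$ for $w\in W$, with $U_0=I$, and matrices $Y_{wjl}\in\mathbb R^{n\times n}$ for $w\in W\cap(0,1)$ and $(j,l)\in\Gamma_w$, such that
$$
Y_{wjl}Y_{wjl}^T\preceq U_j,\qquad Y_{wjl}^TY_{wjl}\preceq U_l, \tag{6}
$$
$$
U_w+\sum_{(j,l)\in\Gamma_w}\big(Y_{wjl}+Y_{wjl}^T\big)\in\mathcal Z\qquad(0<w<1). \tag{7}
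$$
The system $\Sigma(W)$ asks for a $(W,\mathcal Z_P)$-family $(U_w)$ and a $(1-W,\mathcal Z_D)$-family $(V_w)$ such that $(V_1,U_1)$ is an optimal pair. The last requirement means that $\mathbb AV_1=b$, $\mathbb A^*y+U_1=C$ and $C\bullet V_1=b^Ty$ for some $y$.

Thus $\Sigma(W)$ is an LMI system in $\mathcal O(|W|^3)$ unknown matrices of order $n$. Writing it down requires neither the optimal value nor the optimal partition.

**Lemma 4.** For any $W$, every solution of $\Sigma(W)$ satisfies $\operatorname{Im}U_w\subset E_w$ for $w\in W$, and $\operatorname{Im}V_w\subset E'_w$ for $w\in1-W$.

*Proof.* Put $x_w=U_w\bullet X(\nu)$ and $\gamma_w=\operatorname{ord}x_w$. We must show that $\gamma_w\ge w$. This holds for $w=0$ by boundedness, and for $w=1$ by (2).

By (6), the columns of $Y_{wjl}$ lie in $\operatorname{Im}U_j$ and its rows lie in $\operatorname{Im}U_l$. The Cauchy–Schwarz inequality for the form $X(\nu)$ therefore gives $|Y_{wjl}\bullet X(\nu)|=\mathcal O(\sqrt{x_jx_l})$. Taking the inner product of (7) with $X(\nu)$, we obtain
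$$
\gamma_w\ge\min_{(j,l)\in\Gamma_w}\frac{\gamma_j+\gamma_l}2\qquad(0<w<1). \tag{8}
$$

Suppose that $\mu=\max_w(w-\gamma_w)$ is positive, and let $w$ be the largest maximizer. Then $0<w<1$, and a minimizing pair in (8) satisfies
$$
\mu=w-\gamma_w\le\tfrac12\big((j-\gamma_j)+(l-\gamma_l)\big)\le\mu .
$$
So $j$ and $l$ are both maximizers, contradicting $\max\{j,l\}>w$. The same argument with $S(\nu)$ applies to $(V_w)$. □

**Lemma 5.** If $W$ contains all the orders, then $\Sigma(W)$ has a solution for which all the inclusions in Lemma 4 are equalities. The matrices $U_w$ and $V_w$ with $0<w<1$ can be taken arbitrarily small.

*Proof.* Work in an adapted basis, and let the $(j,l)$ block of a matrix consist of the rows with $\alpha_i=j$ and the columns with $\alpha_i=l$. Some blocks may be empty. Take $(V_1,U_1)=(X(0),S(0))$.

Fix $w\in W\cap(0,1)$. By (4), the component of weight $w$ of $\tilde S_0$ is a combination $\sum_{w_k=w}\eta_k\hat Z_k$. Put $Z=\sum_{w_k=w}\eta_kZ_k\in\operatorname{Im}\mathbb A^*$. This matrix has no component of weight less than $w$. In particular $Z\bullet X(0)=0$, so $Z\in\mathcal Z_P$.

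The $(w,w)$ block of $Z$ equals that of $\tilde S_0$, and hence is positive definite. Let $U_w$ be block diagonal, with this block in position $(w,w)$, identity blocks in positions $(j,j)$ for $j>w$, and zeros elsewhere. Then $\operatorname{Im}U_w=E_w$, and $Z-U_w$ is supported on the blocks indexed by $\Gamma_w$.

Let $Y_{wjl}$ be half the $(j,l)$ block of $Z-U_w$, padded with zeros. Then (7) holds, the columns of $Y_{wjl}$ lie in $\operatorname{Im}U_j$, and its rows lie in $\operatorname{Im}U_l$. Now multiply all the $Y_{wjl}$, and all the $U_w$ with $0<w<1$, by $\varepsilon>0$. This preserves (7). The left sides of (6) are quadratic in $\varepsilon$, so (6) holds for all small $\varepsilon$.

Exchanging $X$ with $S$, and $\operatorname{Im}\mathbb A^*$ with $\operatorname{Null}\mathbb A$, gives the family $(V_w)$. □

**Theorem 1.** Let $0\le\beta_1\le\dots\le\beta_n\le1$ and $W(\beta)=\{0,1,\beta_1,\dots,\beta_n\}$. Then $\beta$ is the list of orders if and only if $\Sigma(W(\beta))$ has a solution with
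$$
\operatorname{rank}U_w\ge\#\{i:\beta_i\ge w\},\qquad \operatorname{rank}V_{1-w}\ge\#\{i:\beta_i\le w\} \tag{9}
$$
for all $w\in W(\beta)$. Every such solution has $\operatorname{Im}U_w=E_w$.

*Proof.* Necessity follows from Lemmas 2 and 5. Conversely, by Lemmas 2 and 4, the first inequalities in (9) imply $\alpha_i\ge\beta_i$ for all $i$. The second ones imply $\alpha_i\le\beta_i$. The last assertion follows by comparing dimensions. □

The case $W=\{0,1/2,1\}$ describes the class studied in [8]. For $W=\{0,1/3,2/3,1\}$, the bound at $1/3$ may use the bound at $2/3$, and conversely. Lemma 4 shows that this circular use is valid.

## 5 Computation of the orders for real data

Theorem 1 tests a given list, but there are exponentially many possible lists. In this section we find the correct one with polynomially many tests.

We work in the real number model [5], where arithmetic operations and comparisons have unit cost. A *solver* is an oracle that returns an arbitrary optimal pair of any SDP satisfying **A1** and **A2**. It can solve regular problems, so by Lemma 1(c) it produces central points. It also produces square roots of positive numbers $a$, by maximizing $z$ subject to $z^2\le a$.

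We first compute $X(1)=GG^T$, and replace $(X,S)$ by $(G^{-1}XG^{-T},G^TSG)$. The orders do not change, and now $X(1)=S(1)=I$. The problem is then determined by the orthogonal projector $\Pi$ of $\mathbb R^{n\times n}$ onto the transformed space $\operatorname{Null}\mathbb A$. In these terms:

- the feasibility equations are $\Pi(X-I)=X-I$ and $\Pi(S-I)=0$;
- a feasible pair has duality gap $\operatorname{tr}X+\operatorname{tr}S-n$;
- $\mathcal Z_P=\{Z\in\mathcal S^n:\Pi Z=0,\ \operatorname{tr}Z=0\}$ and $\mathcal Z_D=\{Z\in\mathcal S^n:\Pi Z=Z,\ \operatorname{tr}Z=0\}$.

We write the equations of $\Sigma(W)$ in this form, so that their coefficients are affine in $\Pi$. Let $\mathcal D\subset\mathbb R^{n^4}$ be the set of orthogonal projectors with range in $\mathcal S^n$. It is bounded and is defined by polynomial equations with integer coefficients.

Let $\mathcal F$ be the set of fractions in $[0,1]$ with denominator at most $3^n$, and put $Q=32^n$. Distinct elements of $\mathcal F$ differ by more than $3/Q$. For $0<t\le1/2$ define
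$$
\nu=t^Q,\qquad \theta_w=t^{\lceil Qw\rceil-1}\quad(w\in\mathcal F),\qquad \lambda_i=\lambda_i(X(\nu)).
$$
We say that a nondecreasing $\beta\in\mathcal F^n$ *fits at $t$* if
$$
\lambda_i<\theta_{\beta_i},\qquad \nu/\lambda_i<\theta_{1-\beta_i}\qquad(i=1,\dots,n). \tag{10}
$$

These inequalities imply $|\log_t\lambda_i-Q\beta_i|<1$. So at most one list fits, and given $X(\nu)$ it can be found in polynomial time, as follows. Symmetric elimination counts the eigenvalues below any power of $t$. Bisection over the integers between $-1$ and $Q+1$ then confines $\beta_i$ to an interval of length $3/Q$. Continued fractions find the only possible element of $\mathcal F$ in that interval, and (10) is checked directly. Powers of $t$ are computed by repeated squaring.

If no list fits, put $\delta(\Pi,t)=+\infty$. If $\beta$ fits, let $W=W(\beta)$, and let $\delta(\Pi,t)$ be the value of the following problem.

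**Test problem.** Minimize $\delta$ subject to the matrix inequalities of $\Sigma(W)$, the requirement that each scalar equation of $\Sigma(W)$ hold with absolute error at most $\delta$, and
$$
\begin{aligned}
&U_w\preceq nI,\qquad U_w+X(\nu)\succeq\theta_wI&&(0\ne w\in W),\\
&V_w\preceq nI,\qquad V_w+S(\nu)\succeq\theta_wI&&(0\ne w\in1-W).
\end{aligned} \tag{11}
$$

This problem is regular. Its sublevel sets are compact. Since $\theta_w\le1/2$ for $w\neq0$, a strictly feasible point is given by $U_w=V_w=\frac34I$ for $w\ne0$, all $Y$-matrices zero, and $\delta$ large.

**Lemma 6.** If $\delta(\Pi,t)=0$, then the list that fits at $t$ is $\alpha$, and every optimal solution of the test problem has $\operatorname{Im}U_w=E_w$.

*Proof.* An optimal solution solves $\Sigma(W)$. For $w\ne0$, (11) shows that the rank of $U_w$ is at least the number of eigenvalues of $X(\nu)$ below $\theta_w$. By (10), this number is at least $\#\{i:\beta_i\ge w\}$. The same reasoning applies to $V_{1-w}$ for $w\ne1$, and $U_0=V_0=I$. So (9) holds and Theorem 1 applies. □

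**Lemma 7.** For every $\Pi\in\mathcal D$ there exist a nondecreasing $\beta\in\mathcal F^n$, a solution of $\Sigma(W(\beta))$, and $t_0>0$ with the following property. For all $0<t<t_0$, (10) holds with each $\theta$ halved, and (11) holds with each $\theta$ doubled.

*Proof.* Take $\beta=\alpha$, which lies in $\mathcal F^n$ by Lemma 3(c), and take the solution from Lemma 5. Since $\operatorname{tr}U_1+\operatorname{tr}V_1=n$, we may assume that all $U_w,V_w\preceq nI$. The assertion about (10) follows from $\nu^w=o(\theta_w)$.

For $w>0$, let $w'$ be the preceding element of $W(\alpha)$. Since $\operatorname{Im}U_w=E_w$, Lemma 2 gives $U_w+X(\nu)\succeq c\nu^{w'}I$ for some $c>0$. Moreover $Qw'<\lceil Qw\rceil-1$, so $\theta_w=o(\nu^{w'})$. The argument for $V_w$ is the same. □

The threshold $t_0$ depends on the data and is unknown to the algorithm. The next two lemmas remove the need to know it. Call positive elements $z_1,\dots,z_\ell$ of an ordered field *$M$-separated* if $z_1\le2^{-M}$ and $z_{i+1}\le z_i^M$ for all $i<\ell$.

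**Lemma 8.** Let $f\ne0$ be an integer polynomial in $\ell$ variables, of degree at most $\Delta$ and with coefficients of absolute value at most $2^\Delta$, where $\Delta\ge1$. If $M\ge4\ell\Delta$, then $f$ has the same nonzero sign at all $M$-separated sequences in all real closed fields.

*Proof.* Choose the monomial of $f$ with the least exponent of $z_\ell$, breaking ties by the exponent of $z_{\ell-1}$, and so on. The ratio of any other monomial of $f$ to this one is, for some $i$, at most
$$
z_i\prod_{j<i}z_j^{-\Delta}\le z_i^{1-\ell\Delta/M}\le2^{\ell\Delta-M}.
$$
The absolute values of the coefficients sum to at most $(\Delta+1)^\ell2^\Delta\le2^{2\ell\Delta}$. So the chosen term dominates the sum of the others. □

**Lemma 9.** Let $r=n^4+1$. There is a polynomial $p$ such that, with $M=2^{p(n)}$, the following holds. For every $\Pi\in\mathcal D$ and every real $M$-separated sequence $t_1,u_1,\dots,t_r,u_r$, there is an $i$ with $\delta(\Pi,t_i)<u_i$.

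*Proof.* Let $\Phi(t_1,u_1,\dots,t_r,u_r)$ be the statement that some $\Pi\in\mathcal D$ has $\delta(\Pi,t_i)\ge u_i$ for all $i$.

*Step 1: reduction to one sequence.* To write $\Phi$ as a formula, quantify existentially over $\Pi$, the $r$ central points and their spectral decompositions. Then quantify universally over the variables of the test problem. For each $i$ and each of the finitely many lists $\beta$, require that $\delta\ge u_i$ whenever $\beta$ fits at $t_i$ and the constraints hold.

The same variables serve for all $\beta$. So the formula has polynomially many variables, degree at most $Q+2$, and coefficients of polynomial bit size. By Proposition 1, it has a quantifier-free equivalent whose degrees and bit sizes are at most some $\Delta=2^{n^{\mathcal O(1)}}$. Choose $p$ so that $M\ge8r\Delta$.

By Lemma 8, it suffices to refute $\Phi$ at one $M$-separated sequence in one real closed field. We take a real closed field $R$ containing a sequence that is $M'$-separated for *every* integer $M'$. A field of iterated Puiseux series will do. Fix this sequence and any $\Pi\in\mathcal D(R)$.

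*Step 2: a range of scales missed by the data.* Let $K\subset R$ be the real closure of the field generated over $\mathbb Q$ by the entries of $\Pi$. Its transcendence degree is at most $n^4$.

Suppose that every interval $[u_i,t_i]$ contained an element $x_i\in K$. Then $x_1,\dots,x_r$ would be $M'$-separated for every $M'$. By Lemma 8 they would be algebraically independent, which is impossible. Hence one of these intervals, say $[u,t]$, contains no element of $K$.

*Step 3: a nearby problem.* Consider the convex subring of $R$ and its maximal ideal given by
$$
O=\{x:|x|\le t^{-k}\text{ for some }k\in\mathbb N\},\qquad \mathfrak m=\{x:|x|<t^k\text{ for all }k\in\mathbb N\}.
$$
Note that $u\in\mathfrak m$. We use two standard facts about a convex subring of a real closed field: its residue field is real closed, and it contains a real closed subfield that maps isomorphically onto the residue field (see [9]).

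Let $K'$ be such a subfield for the ring $O\cap K\subset K$. There is a matrix $\Pi'$ over $K'$ with $\Pi'\equiv\Pi\pmod{\mathfrak m}$. It satisfies the equations defining $\mathcal D$.

The choice of $[u,t]$ has two consequences. First, a positive element of $K'$ is not in $\mathfrak m$, so it exceeds $u$ and hence exceeds $t$. Second, if $0<x\in K\cap\mathfrak m$, then $\sqrt x$ lies in $K$ and is less than $t$, so it is less than $u$. Thus
$$
t<x\ \text{ for every positive }x\in K',\qquad \max_{a,b}|\Pi_{ab}-\Pi'_{ab}|<u^2. \tag{12}
$$

*Step 4: transfer of the certificate.* For fixed $n$, Lemma 7 is a first-order statement, so it holds over $K'$. Applied to $\Pi'$, it gives a list $\beta$, a solution of $\Sigma(W(\beta))$ over $K'$, and a positive $t_0\in K'$. Its conclusion for all parameters below $t_0$ transfers to $R$. By (12), that conclusion holds at our $t$.

Let $(X,S)$ and $(X',S')$ be the central points of $\Pi$ and $\Pi'$ at $\nu=t^Q$. Their traces are at most $2n$, so they can be reduced modulo $\mathfrak m$. Both reductions are positive semidefinite and solve the same central path equations over $O/\mathfrak m$, with a positive parameter. By uniqueness they coincide.

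So $X-X'$ and $S-S'$ are smaller than every power of $t$, and so are the differences of corresponding eigenvalues. The factors of two in Lemma 7 absorb these differences. Therefore $\beta$ fits at $t$ for $\Pi$, and the solution found for $\Pi'$ satisfies (11) for $\Pi$.

The matrix inequalities of $\Sigma(W(\beta))$ do not involve $\Pi$. The unknowns have entries of absolute value at most $n$. Hence, by (12), the equations hold for $\Pi$ with error at most an integer multiple of $u^2$. This is less than $u$. Thus $\delta(\Pi,t)<u$, and $\Phi$ is false. □

**Theorem 2.** There is an algorithm in the real number model which, for arbitrary real data satisfying **A1** and **A2**, computes:

i) the orders $\alpha_1,\dots,\alpha_n$, an adapted basis, and the optimal partition;

ii) the least positive integer $q$ for which $(X(t^q),S(t^q))$ is analytic at zero;

iii) the scaled limit $\tilde X_0$ and the limit point $(X(0),S(0))$.

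It uses $n^{\mathcal O(1)}$ operations and $\mathcal O(n^4)$ calls to a solver, on problems of size $n^{\mathcal O(1)}$.

*Proof.* Normalize the problem, take $M$ from Lemma 9, and set $t_1=2^{-M}$. For $i=1,2,\dots$, compute $\delta(\Pi,t_i)$ and stop if it is zero. Otherwise set
$$
u_i=\min\{\delta(\Pi,t_i),\,t_i^M\},\qquad t_{i+1}=u_i^M .
$$
Each round uses at most two solver calls and polynomially many operations, since an $M$-th power takes $p(n)$ squarings.

If $r=n^4+1$ rounds failed, then $t_1,u_1,\dots,t_r,u_r$ would be $M$-separated with $\delta(\Pi,t_i)\ge u_i$ for all $i$. This contradicts Lemma 9. So the iteration stops within $r$ rounds, and Lemma 6 gives $\alpha$ and the spaces $E_w$. Multiplying these spaces by $G^{-T}$ returns them to the original coordinates. Orthonormalization then gives i), and Lemma 3(b) gives ii).

Finally, compute an optimal pair, and compute $\mathcal M$ by elimination. By Lemma 3(a), system (4) describes the central point with parameter $1$ of a problem satisfying **A1** and **A2**. One more solver call, using Lemma 1(c), gives $\tilde X_0$ and hence iii). □

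Conversely, an algorithm for iii) is itself a solver. So in this model, tasks i)–iii) together are polynomially equivalent to finding one optimal pair.

## 6 Complexity of the orders for rational data

We now turn to the Turing model. Let SDFP be the problem of deciding whether an LMI system with rational coefficients has a real solution. Here a yes-or-no oracle suffices, and we also obtain the orders of the off-diagonal blocks. The following device is of the kind used in [6, 21].

**Lemma 10.** For $a\in\{1/2,2\}$ and $s\ge1$, there is a rational LMI system of size polynomial in $s$ whose solution set is nonempty and bounded, and on which a designated variable equals $a^{2^s}$.

*Proof.* Minimize $x_s$ subject to $x_0=a$ and $x_j\ge x_{j-1}^2$ for $j=1,\dots,s$. This problem is regular and has value $a^{2^s}$. Take its primal and dual constraints together with the equation of zero duality gap. The solution set is bounded by **A1** and **A2**. □

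We also recall that, for $h>0$ and an integer $0\le k<2^s$, the condition $0\le g\le h^{k/2^s}$ has an LMI description of size $\mathcal O(s)$. If $e_0,\dots,e_{s-1}$ are the binary digits of $k$, least significant first, take $g_0=1$, $g_j\ge0$, $g_{j+1}^2\le g_jh^{e_j}$ and $g=g_s$.

**Theorem 3.** For rational data satisfying **A1** and **A2**, the following can be computed in polynomial time with an oracle for SDFP:

i) the orders $\alpha_1,\dots,\alpha_n$ and the integer $\rho$;

ii) the orders of all blocks of $X(\nu)$ and $S(\nu)$ with respect to the orthogonal decomposition $B\oplus T\oplus N$;

iii) the orders of $X(\nu)-X(0)$ and $S(\nu)-S(0)$.

The value $\infty$ is allowed in ii) and iii).

*Proof.* By symmetry we treat only $X$. We need the orders of the functions
$$
\varphi_1=\sum_{j\ge i}\lambda_j(X(\nu)),\qquad \varphi_2=\|PX(\nu)P'\|,\qquad \varphi_3=\|X(\nu)-X(\nu^2)\|,
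$$
where $P$ and $P'$ are orthogonal projectors onto $B$, $T$ or $N$. Indeed, $\operatorname{ord}\varphi_1=\alpha_i$, and $\varphi_3$ has the same order as $X(\nu)-X(0)$. By Lemma 3, each finite order is a multiple of $1/\rho$, with $\rho\le3^n$.

*Reduction to comparisons at one point.* Let $L$ be the input length, and let $\varphi$ be one of these functions. Its graph has an existential description of size polynomial in $L$. For $\varphi_2$, note that the projector onto $B$ is the only orthogonal projector of trace $\dim B$ whose range lies in that of a primal optimal solution, and similarly for $N$.

By Proposition 1, $(\nu,\varphi(\nu))$ satisfies, for small $\nu$, a nonzero polynomial equation of degree at most $\Delta=2^{L^{\mathcal O(1)}}$. We take $\Delta$ to be a power of two. Unless $\varphi$ vanishes near zero, two terms of this equation have equal order. So either $\operatorname{ord}\varphi\le\Delta$ or $\operatorname{ord}\varphi=\infty$.

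Let $Q=32^n$, and apply Proposition 1 to the comparisons of $\varphi(\nu)^Q$ with $\nu^k$, for integers $0\le k<2\Delta Q$. By Cauchy's bound on roots, there is an $s=L^{\mathcal O(1)}$ such that the outcome of each comparison is constant on $(0,\nu_0]$, where $\nu_0=2^{-2^s}$.

Thus $\varphi(\nu_0)>\nu_0^{k/Q}$ when $k/Q>\operatorname{ord}\varphi$, and the reverse strict inequality holds when $k/Q<\operatorname{ord}\varphi$. Suppose that we can decide one of the two weak inequalities for every $k$. Then bisection either shows that the order exceeds $\Delta$, so that it is infinite, or locates it in an interval of length $1/Q$. In the latter case continued fractions recover it exactly.

*The comparisons as LMI systems.* Lemma 10 provides variables equal to $\sqrt{\nu_0}$, $\nu_0$, $\nu_0^2$ and $\nu_0^{\pm2\Delta}$. System (3), together with the equation $C\bullet X-b^Ty=n\nu$, is linear in $\sqrt\nu$ and $\nu$. It therefore provides matrix variables equal to $X(\nu_0)$ and $X(\nu_0^2)$. Taking $h=\nu_0^{\pm2\Delta}$ above, we can also impose $0\le g\le\nu_0^{\pm k/Q}$, with either sign.

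The sum of the $d$ smallest eigenvalues of $X$ is
$$
\max\{d\xi-\operatorname{tr}Z:\ Z\succeq0,\ X+Z\succeq\xi I\}.
$$
The inequality $\varphi_1(\nu_0)\ge\nu_0^{k/Q}$ holds exactly when there are $\sigma,g\ge0$ with $\sigma\le\varphi_1(\nu_0)$, $g\le\nu_0^{-k/Q}$ and $\sigma g\ge1$. This is an LMI system, and i) follows. The condition $\varphi_3(\nu_0)\le g\le\nu_0^{k/Q}$ is also an LMI system, and iii) follows.

For ii), observe that $\|PXP'\|\le g$ if and only if
$$
X=H+Y+Y'^T,\qquad \|H\|\le g,\qquad \operatorname{Im}Y\subset\operatorname{Null}P,\qquad \operatorname{Im}Y'\subset\operatorname{Null}P'
$$
for some $H,Y,Y'$. By i) we can write down $\Sigma(W)$ for $W=W(\alpha)$. Let $w$ and $w'$ be the least positive elements of $W$ and $1-W$. By Lemma 4, every solution has
$$
\operatorname{Im}U_w\subset B^\perp,\qquad \operatorname{Im}V_{w'}\subset N^\perp,\qquad \operatorname{Im}(U_1+V_1)\subset T^\perp .
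$$
By Lemma 5, some solution has equality in all three. Adjoining $\Sigma(W)$ and using (1) therefore expresses the two range conditions. So $\varphi_2(\nu_0)\le\nu_0^{k/Q}$ is an instance of SDFP of polynomial size. □

The converse holds even when nothing about the optimal solution is unknown. Write $X_T(\nu)$ for the diagonal block of $X(\nu)$ on $T$.

**Theorem 4.** From any instance of SDFP one can construct, in polynomial time, a rational SDP satisfying **A1** and **A2**, together with its unique optimal pair, such that
$$
\operatorname{ord}X_T(\nu)=\begin{cases}1/4&\text{if the instance is feasible,}\\ 1/2&\text{otherwise.}\end{cases}
$$
In the second case all orders lie in $\{0,1/2,1\}$. Consequently, each of the tasks i) and ii) of Theorem 3 is polynomial-time Turing equivalent to SDFP.

*Proof.* A feasible instance has a solution with coordinates bounded by $h=2^{2^s}$, where $s$ is polynomial in the input length [16]. Adjoin the system of Lemma 10 for $h$, and bound the absolute value of every original variable by $h$. Write the result as $G_0+\sum_iz_iG_i\succeq0$.

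This system is feasible exactly when the original one is. Moreover, $\sum_iz_iG_i\succeq0$ implies $z=0$. Indeed, the system of Lemma 10 has no nonzero recession direction, and its variable $h$ bounds all the original variables. Hence the subspace
$$
\mathcal H=\Big\{\operatorname{Diag}\Big(z_0,\ z_0G_0+\sum_iz_iG_i\Big):\ z_0,z_i\in\mathbb R\Big\}
$$
contains a nonzero positive semidefinite matrix if and only if the instance is feasible.

Now minimize $x$ over $(x,\sigma,Z)$ subject to $Z-\sigma I\in\mathcal H$ and
$$
X=\operatorname{Diag}\left(\begin{pmatrix}1&\sigma\\ \sigma&x\end{pmatrix},\ \begin{pmatrix}1&\operatorname{tr}Z\\ \operatorname{tr}Z&\sigma\end{pmatrix},\ Z\right)\succeq0 .
$$
The point with $x=1$, $Z=\sigma I$ and small $\sigma>0$ is strictly feasible. The only optimal solution is $x=\sigma=0$, $Z=0$. So the problem is regular, and we write it as $(P)$ with $C$ the matrix unit at the position of $x$.

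Apply Lemma 1(a) to the point $x=\nu$, $\sigma=\sqrt\nu/2$, $Z=\sigma I$. For small $\nu$ and some $c>0$ this gives
$$
X(\nu)\succeq c\operatorname{Diag}(1,\nu,1,\sqrt\nu,\sqrt\nu I). \tag{13}
$$
Along the path we have $x=\mathcal O(\nu)$, hence $\sigma=\mathcal O(\nu^{1/2})$ and $\operatorname{tr}Z=\mathcal O(\nu^{1/4})$. So $N$ is the coordinate of $x$, and $T$ consists of the coordinates of $Z$ and of the diagonal entry $\sigma$. Every optimal $S$ is thus a multiple of $C$. Since $C\in\operatorname{Null}\mathbb A$ and $S-C\in\operatorname{Im}\mathbb A^*$, it equals $C$.

If the instance is infeasible, separation gives a matrix $Z_0\succ0$ orthogonal to $\mathcal H$. Then $Z\bullet Z_0=\sigma\operatorname{tr}Z_0$, so $Z=\mathcal O(\sqrt\nu)$ along the path. By (13), all orders on $T$ equal $1/2$.

If the instance is feasible, take $H\in\mathcal H$ with $H\succeq0$ and $\operatorname{tr}H=1$. The point $x=\nu$, $\sigma=\sqrt\nu/2$, $Z=\sigma I+\frac12\sqrt\sigma H$ is feasible for small $\nu$. By Lemma 1(a), $\operatorname{tr}Z$ has exact order $1/4$ along the path, and so does $X_T(\nu)$. □

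In particular, recognizing the class of problems treated in [8] is already as hard as SDFP. We end with an example showing that the orders also encode a combinatorial problem, even for blocks of size at most two with coefficients in $\{0,\pm1,\pm2\}$. The constraints are adapted from the encodings of games in [1, 6].

**Example 1.** A simple stochastic game [7] has two sinks, $\mathbf 0$ and $\mathbf 1$. Every other vertex $v$ has two successors $j,l$ and is of type max, min or average. The value vector is the least solution, with entries in $[0,1]$, of the following equations: $\operatorname{val}(\mathbf 0)=0$, $\operatorname{val}(\mathbf 1)=1$, and $\operatorname{val}(v)$ is the maximum, minimum or average of $\operatorname{val}(j)$ and $\operatorname{val}(l)$, according to the type of $v$. By the Knaster–Tarski theorem, it is also the least solution when the equations are replaced by the inequalities $\ge$.

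Minimize $x_{\mathbf 1}$ subject to $x_{\mathbf 0}=1$, $0\le x_v\le2$, and
$$
x_v\le2\min\{x_j,x_l\}\ \ (\text{max}),\qquad x_v\le x_j+x_l\ \ (\text{min}),\qquad \begin{pmatrix}2x_j&x_v\\x_v&2x_l\end{pmatrix}\succeq0\ \ (\text{average}).
$$
Let $X$ be the block diagonal matrix of these inequalities. The vector of ones is strictly feasible and the feasible set is compact, so the problem is regular.

For $\nu\le1$, the point $x_v=\nu^{\operatorname{val}(v)}$ is feasible and has objective value $\nu$. Hence $p^*=0$, and Lemma 1(a) gives $\operatorname{ord}x_v(\nu)\le\operatorname{val}(v)$ and $\operatorname{ord}x_{\mathbf 1}(\nu)=1$. Taking orders in the constraints shows that the numbers $\operatorname{ord}x_v(\nu)$ satisfy the inequalities $\ge$ of the game. Therefore
$$
\operatorname{ord}x_v(\nu)=\operatorname{val}(v)\qquad\text{for every vertex }v.
$$
Each $x_v(\nu)$ is an eigenvalue of $X(\nu)$, so the values of the game appear among the orders of the central path.
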